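# FLATTENING CONSTRAINT SURFACES: A SHORT PROOF THAT PROXIMAL DIFFUSION PATHS ARE CONTINUOUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal Diffusion Guidance (ProxDG) tilts a diffusion prior by an annealed Moreau envelope. Its main theorem states that the resulting probability path is continuous in every Wasserstein distance of finite order, up to and including the target posterior. The difficult case is an equality constraint, where the path collapses onto a surface. The existing proof handles this collapse with shape operators, the derivative of the nearest-point projection, and the coarea formula. We give a shorter proof of the full theorem that needs none of these. Locally, we compare the surface with a plane and trap the path between two Gaussian integrals. Globally, one pointwise inequality and a packing argument control the tails. The proof also extends to compact $C^1$ surfaces, on which normal coordinates may not exist.

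## 1 INTRODUCTION

Generated samples often have to obey exact relations, such as a conservation law or a prescribed endpoint. A sampler can impose these relations gradually, through a penalty that stiffens as the noise decreases. This strategy is sound only if the penalized distributions approach the intended posterior.

The ProxDG paper (Anonymous, 2026) proves that they do when the penalty is a Moreau envelope evaluated at the denoised sample. Its Theorem 4.2, stated in full as Theorem D.19, asserts that the guided path is $W_p$-continuous on $[0,T]$ for every finite $p\ge1$. The objective may be discontinuous and take the value $+\infty$, and the constraint surface may be unbounded.

This generality makes the proof long. It derives an exact integration formula on a tube around the surface and bounds the Jacobian in that formula by curvature. Yet the Jacobian tends to one, and no curvature survives in the limit. We avoid computing it, with three simplifications:

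- **Gaussian bounds replace the tube formula.** Near any point, the surface is a graph of arbitrarily small slope. Fubini's theorem and Fatou's lemma then give the limit up to a factor arbitrarily close to one.
- **One inequality replaces the case analysis.** A single polynomial majorant absorbs the denoiser, dominates the local integrals, and controls the mass away from the surface.
- **Packing replaces the curvature estimates.** The only global geometry we need is a volume bound, which we obtain by counting disjoint thickened discs.

## 2 RELATED WORK

Moreau smoothing of target densities was developed by Pereyra (2016) and Durmus et al. (2018), and Habring et al. (2025) anneal the smoothing parameter. Atchadé (2015) treats convex objectives supported on coordinate subspaces, a flat form of the problem studied here. The ProxDG paper is the closest work and contains the only proof of the full statement that we know. We retain its two regimes, its rescaling by $\sqrt{\lambda_t}$, and its Scheffé argument for total variation. Our Lemma A.9 adapts its Lemma D.16 to directions that need not be normal.

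Concentration on a surface is a form of Laplace's method. Hwang (1980), Hasenpflug et al. (2022), and Nenna et al. (2026) work in tubular coordinates, while De Bortoli & Desolneux (2021) use the coarea formula. Ievlev (2026) allows stratified compact minimum sets, with adapted coordinates supplied as a hypothesis. Cottom & Olsson (2026) integrate along the vertical fibres of a graph, as we do, but they study residual penalties and assume the required domination. These results scale a fixed potential, so they do not directly cover the envelope of a discontinuous objective composed with a denoiser.

Our geometric devices have classical origins. Comparison with nearly flat pieces is the usual way to identify Minkowski content with Hausdorff measure (Federer, 1969, 3.2.39). We borrow that idea without using the theorem. Our packing argument rests on the elongation of Voronoi cells in normal directions, which is familiar from surface reconstruction (Amenta & Bern, 1999). The step that absorbs the denoiser is Peetre's inequality. Our contribution is to show that these elementary devices suffice.

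## 3 BACKGROUND

**The Guided Path.** Let $(q_t)_{t\in[0,T]}$ be the prior densities on $\mathbb R^d$, let $\hat x_0(x,t)$ be the denoiser, and let $f:\mathbb R^d\to(-\infty,\infty]$ be the objective. Write $\operatorname{dom}f=\{f<\infty\}$. For $t>0$ and a schedule $\lambda_t>0$, define

$$\Psi_f(u,\lambda)=\inf_z\Big\{f(z)+\frac{\|u-z\|^2}{2\lambda}\Big\},\qquad f_t^\lambda(x)=\Psi_f(\hat x_0(x,t),\lambda_t),\qquad p_t^\lambda=\frac{q_te^{-f_t^\lambda}}{Z_t},$$

where $Z_t$ normalizes the density. We abbreviate $h=\sqrt{\lambda_t}$.

**The Target Posterior.** In the *volume regime*, $\operatorname{dom}f$ has positive Lebesgue measure and $p_0^\lambda=q_0e^{-f}/Z_0$. In the *surface regime*, $\operatorname{dom}f$ lies in a submanifold $\mathcal S$ of dimension $n$ and codimension $m=d-n\ge1$. The target is then

$$p_0^\lambda=\frac{q_0e^{-f}\,\mathcal H^n|_{\mathcal S}}{Z_{\rm surf}},\qquad Z_{\rm surf}=\int_{\mathcal S}q_0e^{-f}\,d\mathcal H^n,$$

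where $\mathcal H^n$ is Hausdorff measure. We write $d_{\mathcal S}$ for the distance to $\mathcal S$. A closed set has *reach* at least $\rho$ if each point at distance less than $\rho$ from it has exactly one nearest point in it.

**Standard Facts.** Beyond basic real analysis, we use three published results.

1. If a closed $C^1$ submanifold $\mathcal S$ has reach at least $\rho$, its tangent spaces satisfy (Federer, 1959, Theorem 4.18)
$$\operatorname{dist}(z-y,T_y\mathcal S)\le\frac{\|z-y\|^2}{2\rho},\qquad y,z\in\mathcal S.\tag{1}$$
2. On $\mathbb R^n$, $\mathcal H^n$ is Lebesgue measure. An $L$-Lipschitz map multiplies the $\mathcal H^n$-measure of a set by at most $L^n$ (Evans & Gariepy, 2015, Sections 2.2 and 2.4).
3. For probability measures with finite $p$-th moments, $W_p(\nu_j,\nu)\to0$ if and only if $\int\varphi\,d\nu_j\to\int\varphi\,d\nu$ for every continuous $\varphi=O(1+\|x\|^p)$ (Villani, 2009, Definition 6.8 and Theorem 6.9).

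## 4 CONTINUITY WITHOUT CURVATURE

### 4.1 Flattening the Surface

If $\mathcal S$ is the plane $\mathbb R^n\times\{0\}$, the envelope splits by Pythagoras' theorem:

$$\Psi_f((s,v),\lambda)=\Psi_{f(\cdot,0)}(s,\lambda)+\frac{\|v\|^2}{2\lambda}.$$

Apart from the denoiser, the flat surface regime is thus the volume regime multiplied by a Gaussian.

A curved surface behaves almost the same way. Fix $L>1$ and write $\mathcal S$ locally as a graph of slope at most $L-1$. Move vertically by $hw$ from a point $y$ of the graph. The new point is at distance $h\|w\|$ from $y$, and at distance at least $h\|w\|/L$ from $\mathcal S$. Hence the limit points of the envelope lie between

$$f(y)+\frac{\|w\|^2}{2L^2}\qquad\text{and}\qquad f(y)+\frac{\|w\|^2}{2}.$$

We never need the envelope to converge along these fibres. We integrate the two bounds first, and then let $L\downarrow1$.

### 4.2 Reaching the Posterior

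It remains to prevent mass from escaping along an unbounded surface. For some $a>0$, the unnormalized density is at most a constant times $e^{-a\|x\|/2}(1+d_{\mathcal S}(x)/h)^{-m-1}$. By packing, the second factor has integral $O(h^m)$ on each unit cube. The first factor makes these contributions summable, even against polynomial weights.

**Theorem 4.1** (Informal, see Theorem A.14). *In both regimes, $t\mapsto p_t^\lambda$ is $W_p$-continuous on all of $[0,T]$ whenever $1\le p<\infty$.*

## 5 COMPARISON

Table 1 compares the two proofs in the surface regime, which accounts for most of the original argument. We use no result of the ProxDG paper, and its hypotheses imply ours (Remark A.7).

*Table 1: Ingredients of the surface-regime proofs.*

| Task | Anonymous (2026), Appendix D.4 | Appendix A.4 |
|---|---|---|
| Coordinates | Normal bundle and nearest-point projection | Local graph |
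| Integration | Derivative of the projection and coarea formula | Fubini's theorem |
| Curvature | Shape-operator and Jacobian bounds | Not needed |
| Domination | Separate estimates on three regions | Eq. 3 |
| Use of reach | Tube bijection, Lipschitz projection, curvature bound | Eq. 1, once |
| Moments of the target | Separate surface-area estimate | Inherited in the limit |

## 6 LIMITATIONS AND FUTURE WORK

Like the original, our proof gives no convergence rate. Rates for more regular objectives are a natural next question. We also treat only the probability path. The ProxDG paper's separate results on the sampling dynamics and the final projection (its Theorems 4.3 and 4.4) are not reproved here.

## A PROOF OF PATH CONTINUITY

We set $e^{-\infty}=0$ and write $\mu(\varphi)=\int\varphi\,d\mu$. The symbol $\lesssim$ hides constants that do not depend on $t$ or on the variables of integration. Unmarked limits are taken as $t\downarrow0$.

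### A.1 Assumptions

#### A.1.1 Shared Assumptions

**Assumption A.1.** The schedule $\lambda_t$ is positive and continuous on $(0,T]$, with $\lambda_t\to0$. The denoiser is continuous on $\mathbb R^d\times(0,T]$.

**Assumption A.2.** The objective $f$ is lower semicontinuous, bounded below, and finite somewhere.

**Assumption A.3.** Each $q_t$ is a probability density, and $(x,t)\mapsto q_t(x)$ is positive and continuous on $\mathbb R^d\times[0,T]$.

**Assumption A.4.** For some $a>0$, we have $q_t(x)\lesssim e^{-a\|x\|}$ on $\mathbb R^d\times[0,T]$.

#### A.1.2 Volume Regime

**Assumption A.5.** The set $\operatorname{dom}f$ has positive Lebesgue measure, and $\|\hat x_0(x,t)-x\|=o(h)$ for each $x$. In this regime we put $\mathcal S=\mathbb R^d$.

#### A.1.3 Surface Regime

**Assumption A.6.** The set $\mathcal S\supseteq\operatorname{dom}f$ is a closed embedded $C^1$ submanifold without boundary. It has dimension $0\le n<d$ and reach at least $\rho\in(0,\infty)$, and $\mathcal H^n(\operatorname{dom}f)>0$. There are $k\ge0$ and $\varepsilon_t\to0$ such that, for all small $t$,

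$$\|\hat x_0(x,t)-x\|\le\varepsilon_th(1+\|x\|)^k,\qquad x\in\mathbb R^d.$$

**Remark A.7.** The hypotheses of Theorem D.19 of Anonymous (2026) imply these assumptions. Labels beginning with C or D refer to that paper, whose denoiser is $\hat x_0=(x+\sigma_t^2s_\theta)/\alpha_t$.

- C.1, C.2, and C.4 give A.1, while C.6 and D.1 are A.2 and A.3.
- D.2 gives A.4 outside a ball, and continuity of $q$ gives it inside.
- C.2–C.4 give $\hat x_0(x,t)-x=O(\sigma_t^2)$ for fixed $x$, and C.1 gives $\sigma_t^2=o(h)$. With D.3, this yields A.5.
- In the surface regime, D.4, D.6, and D.7 give A.6 with $\varepsilon_t=C_d\sigma_t^2/h$.

Assumptions A.1–A.3 are in force throughout. Adding a constant to $f$ leaves the path unchanged and multiplies all normalizing constants by the same factor. We therefore assume $f\ge0$, so that $f_t^\lambda\ge0$.

### A.2 $f_t^\lambda$ Properties

The first lemma is standard.

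**Lemma A.8.** *The map $(x,t)\mapsto f_t^\lambda(x)$ is finite and continuous for $t>0$.*

*Proof.* Expand the square to get $\Psi_f(u,\lambda)=\|u\|^2/(2\lambda)+\Phi(u/\lambda,1/\lambda)$, where

$$\Phi(\xi,\kappa)=\inf_{z\in\operatorname{dom}f}\big\{f(z)-\langle\xi,z\rangle+\kappa\|z\|^2/2\big\}.$$

As an infimum of affine functions, $\Phi$ is concave. It is finite on the open set $\{\kappa>0\}$, hence continuous there. Assumption A.1 completes the proof. □

**Lemma A.9.** *Assume A.5 or A.6. Fix $y,v\in\mathbb R^d$ and $b\ge0$, and set $x_t=y+hv$. Suppose that $\|\hat x_0(x_t,t)-x_t\|=o(h)$ and that $d_{\mathcal S}(x_t)\ge bh$ for small $t$. Then*

$$f(y)+\frac{b^2}2\le\liminf f_t^\lambda(x_t)\le\limsup f_t^\lambda(x_t)\le f(y)+\frac{\|v\|^2}2.$$

*Proof.* Put $u_t=\hat x_0(x_t,t)=y+hv+o(h)$. The choice $z=y$ in the envelope gives the upper bound.

For the lower bound, we may assume that the limit inferior is finite and pass to a sequence attaining it. Choose $z_t$ with

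$$f(z_t)+\frac{\|u_t-z_t\|^2}{2h^2}\le f_t^\lambda(x_t)+t.$$

Since $f\ge0$, we have $\|u_t-z_t\|=O(h)$. Thus $z_t\to y$, and $\liminf f(z_t)\ge f(y)$. Since $z_t\in\operatorname{dom}f\subseteq\mathcal S$, we also have $\|u_t-z_t\|\ge bh-o(h)$. Substituting both estimates gives the lower bound. □

### A.3 Positive Times and the Volume Regime

**Lemma A.10.** *Let $\tau\in(0,T]$, or let $\tau=0$ and assume A.5. Then the path is continuous at $\tau$ in total variation. Under A.4, it is also continuous at $\tau$ in $W_p$ for all $p\in[1,\infty)$.*

*Proof.* Set $f_0^\lambda=f$. As $t\to\tau$, we have $f_t^\lambda\to f_\tau^\lambda$ pointwise. This is Lemma A.8 if $\tau>0$, and Lemma A.9 with $v=0$ and $b=0$ if $\tau=0$. Scheffé's lemma and dominated convergence give

$$\big\|q_te^{-f_t^\lambda}-q_\tau e^{-f_\tau^\lambda}\big\|_{L^1}\le\|q_t-q_\tau\|_{L^1}+\int q_\tau\big|e^{-f_t^\lambda}-e^{-f_\tau^\lambda}\big|\,dx\to0.$$

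Hence $Z_t\to Z_\tau$. Moreover $Z_\tau\in(0,1]$, because $f_\tau^\lambda$ is nonnegative and is finite on a set of positive measure. Normalizing gives convergence in total variation.

Under A.4, the densities $p_t^\lambda$ converge pointwise and satisfy $p_t^\lambda(x)\lesssim e^{-a\|x\|}$ for $t$ near $\tau$. Dominated convergence and Fact 3 give convergence in $W_p$. □

### A.4 Convergence in the Surface Regime

In this subsection we assume A.4 and A.6, and define

$$\mu_t=(2\pi h^2)^{-m/2}q_te^{-f_t^\lambda}\,dx\quad(t>0),\qquad\mu_0=q_0e^{-f}\,\mathcal H^n|_{\mathcal S}.$$

When $n=0$, the space $\mathbb R^n$ is a single point of mass one.

#### A.4.1 Packing and Domination

**Lemma A.11.** *There is $C=C(d,\rho)$ such that, for every unit cube $Q$ and every $r>0$,*

$$\operatorname{vol}(Q\cap\{d_{\mathcal S}\le r\})\le Cr^m.\tag{2}$$

*Proof.* We may assume $r\le1$. Among the points of $\mathcal S$ within distance $1$ of $Q$, choose a maximal family $y_1,\dots,y_N$ with mutual distances at least $r$. The balls of radius $2r$ around these points cover $Q\cap\{d_{\mathcal S}\le r\}$. It therefore suffices to show that $Nr^n$ is bounded in terms of $d$ and $\rho$.

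Attach to each $y_i$ the thickened disc

$$P_i=\{y_i+v+w:\ v\in T_{y_i}\mathcal S,\ \|v\|<r/4,\ \ w\perp T_{y_i}\mathcal S,\ \|w\|<\rho/2\}.$$

For $j\ne i$, put $e=y_j-y_i$. By Eq. 1 and $\|e\|\ge r$,

$$\langle v+w,e\rangle<\frac r4\|e\|+\frac\rho2\cdot\frac{\|e\|^2}{2\rho}\le\frac{\|e\|^2}2.$$

So every point of $P_i$ is strictly closer to $y_i$ than to $y_j$, and the sets $P_i$ are disjoint. Each has volume $c\,r^n\rho^m$ for a dimensional constant $c>0$. All lie within distance $2+\rho$ of $Q$. Comparing volumes bounds $Nr^n$. □

**Lemma A.12.** *There is $t_0>0$ such that, for all $t\in(0,t_0]$ and $x\in\mathbb R^d$,*

$$q_t(x)e^{-f_t^\lambda(x)}\lesssim e^{-a\|x\|/2}\Big(1+\frac{d_{\mathcal S}(x)}h\Big)^{-m-1}.\tag{3}$$

*Furthermore, $M_p:=\sup_{0<t\le t_0}\int(1+\|x\|)^p\,d\mu_t$ is finite for every $p\ge0$.*

*Proof.* **Pointwise bound.** Choose $t_0$ so that the denoiser bound in A.6 holds with $\varepsilon_t\le1$ for $t\le t_0$. Put $\delta=d_{\mathcal S}(\hat x_0(x,t))/h$. Since $f$ is nonnegative and is infinite off $\mathcal S$,

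$$e^{-f_t^\lambda(x)}\le e^{-\delta^2/2}\lesssim(1+\delta)^{-m-1}.$$

The triangle inequality gives

$$1+d_{\mathcal S}(x)/h\le1+\delta+(1+\|x\|)^k\le2(1+\delta)(1+\|x\|)^k.$$

Eq. 3 follows, because $q_t(x)(1+\|x\|)^{k(m+1)}\lesssim e^{-a\|x\|/2}$.

**Moments.** Uniformly over unit cubes $Q$, Tonelli's theorem and Eq. 2 give

$$\int_Q\Big(1+\frac{d_{\mathcal S}}h\Big)^{-m-1}dx=(m+1)\int_0^\infty\frac{\operatorname{vol}(Q\cap\{d_{\mathcal S}\le hr\})}{(1+r)^{m+2}}\,dr\lesssim h^m.$$

Apply Eq. 3 and sum over the cubes of the integer grid:

$$M_p\lesssim\sum_Q\,\sup_{x\in Q}\,(1+\|x\|)^pe^{-a\|x\|/2}<\infty.\qquad\square$$

#### A.4.2 The Gaussian Comparison

**Proposition A.13.** *Every continuous $\varphi$ of polynomial growth is $\mu_0$-integrable, and $\mu_t(\varphi)\to\mu_0(\varphi)$.*

*Proof.* By linearity, we may take $\varphi\ge0$. Fix $L>1$. We claim that each point of $\mathbb R^d$ has an open neighborhood $U$ such that every nonnegative $\varphi\in C_c(U)$ satisfies

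$$L^{-n}\mu_0(\varphi)\le\liminf\mu_t(\varphi)\le\limsup\mu_t(\varphi)\le L^m\mu_0(\varphi)<\infty.\tag{4}$$

For a point outside $\mathcal S$, take $U=\mathbb R^d\setminus\mathcal S$. Then $\mu_0(\varphi)=0$, and Eq. 3 gives $\mu_t(\varphi)=O(h)$. Steps 1 and 2 prove the claim for a point of $\mathcal S$.

**Step 1: A nearly flat graph.** Choose orthonormal coordinates $(s,v)\in\mathbb R^n\times\mathbb R^m$ centered at the point, with $\mathbb R^n\times\{0\}$ tangent to $\mathcal S$. Near the origin, $\mathcal S$ is the graph of a $C^1$ map whose derivative vanishes at $0$. Compose this map with the projection onto a small closed ball around $0$ in $\mathbb R^n$. We obtain an $(L-1)$-Lipschitz map $\gamma:\mathbb R^n\to\mathbb R^m$ whose graph coincides with $\mathcal S$ in some open ball $B(0,2r)$.

Set $U=B(0,r)$, fix a nonnegative $\varphi\in C_c(U)$, and write

$$y(s)=(s,\gamma(s)),\qquad G(s)=(\varphi q_0e^{-f})(y(s)),\qquad I=\int_{\mathbb R^n}G(s)\,ds.$$

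The function $G$ is bounded and vanishes for $\|s\|\ge r$, so $I<\infty$. The map $y$ is $L$-Lipschitz and its inverse is $1$-Lipschitz. Fact 2 therefore gives

$$I\le\mu_0(\varphi)\le L^nI.\tag{5}$$

Since $0\in\mathcal S$, any nearest point of $\mathcal S$ to a point of $U$ lies in $B(0,2r)$, and hence on the graph. The map $(s,v)\mapsto v-\gamma(s)$ is $L$-Lipschitz and vanishes on the graph. Thus

$$\|v-\gamma(s)\|\le L\,d_{\mathcal S}(s,v),\qquad(s,v)\in U.\tag{6}$$

**Step 2: Two Gaussian integrals.** For each fixed $s$, substitute $v=\gamma(s)+hw$. By Fubini's theorem,

$$\mu_t(\varphi)=(2\pi)^{-m/2}\iint F_t(s,w)\,dw\,ds,\qquad F_t(s,w)=(\varphi q_te^{-f_t^\lambda})\big(y(s)+h(0,w)\big).$$

Eqs. 3 and 6 give the integrable majorant

$$0\le F_t(s,w)\lesssim\mathbf 1\{\|s\|<r\}\,(1+\|w\|/L)^{-m-1}.$$

Next, for every $(s,w)$,

$$G(s)e^{-\|w\|^2/2}\le\liminf F_t(s,w)\le\limsup F_t(s,w)\le G(s)e^{-\|w\|^2/(2L^2)}.\tag{7}$$

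Indeed, if $y(s)\notin U$, then $\varphi$ vanishes near $y(s)$ and every term is zero. If $y(s)\in U$, then A.6 and Eq. 6 let us apply Lemma A.9 at $y(s)$, with direction $(0,w)$ and $b=\|w\|/L$. Continuity of $\varphi$ and joint continuity of $q$ then give Eq. 7.

Integrate Eq. 7, using Fatou's lemma on the left and its dominated reverse form on the right:

$$I\le\liminf\mu_t(\varphi)\le\limsup\mu_t(\varphi)\le L^mI.$$

Together with Eq. 5, this proves Eq. 4.

**Step 3: Compact support.** Let $\varphi\in C_c(\mathbb R^d)$ be nonnegative. A partition of unity writes $\varphi$ as a finite sum of functions to which Eq. 4 applies. Summing shows that Eq. 4 holds for $\varphi$ itself. Since $L>1$ was arbitrary, $\mu_t(\varphi)\to\mu_0(\varphi)$.

**Step 4: Polynomial growth.** After scaling, suppose $0\le\varphi\le(1+\|x\|)^p$. For $R>0$, let $\eta_R(x)=\min\{1,(R+1-\|x\|)_+\}$. Lemma A.12 gives $0\le\mu_t(\varphi)-\mu_t(\eta_R\varphi)\le M_{p+1}/R$ for $0<t\le t_0$. By Step 3,

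$$\mu_0(\eta_R\varphi)\le\liminf\mu_t(\varphi)\le\limsup\mu_t(\varphi)\le\mu_0(\eta_R\varphi)+M_{p+1}/R.$$

Let $R\to\infty$. Monotone convergence yields $\mu_t(\varphi)\to\mu_0(\varphi)$, and this limit is at most $M_p<\infty$. □

### A.5 $W_p$-Continuity on $[0,T]$

**Theorem A.14.** *Assume A.1–A.4, together with A.5 or A.6.*

1. *The map $t\mapsto p_t^\lambda$ is $W_p$-continuous on $[0,T]$ for every $p\in[1,\infty)$.*
2. *It is continuous in total variation on $(0,T]$, and on $[0,T]$ under A.5. This part does not require A.4.*
3. *Under A.6, $(2\pi\lambda_t)^{-m/2}Z_t\to Z_{\rm surf}\in(0,\infty)$. Moreover, $p_t^\lambda(\varphi)\to p_0^\lambda(\varphi)$ for every continuous $\varphi$ of polynomial growth.*

*Proof.* Lemma A.10 gives Part 2. It also gives Part 1, except at $t=0$ in the surface regime.

In that regime, Proposition A.13 with $\varphi=1$ gives

$$(2\pi\lambda_t)^{-m/2}Z_t=\mu_t(1)\to\mu_0(1)=Z_{\rm surf}<\infty.$$

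The limit is positive because $q_0>0$ and $\mathcal H^n(\operatorname{dom}f)>0$. The same proposition shows that $p_0^\lambda$ has all moments and that, for continuous $\varphi$ of polynomial growth,

$$p_t^\lambda(\varphi)=\frac{\mu_t(\varphi)}{\mu_t(1)}\to\frac{\mu_0(\varphi)}{\mu_0(1)}=p_0^\lambda(\varphi).$$

This proves Part 3, and Fact 3 completes Part 1. □

By Remark A.7, Theorem A.14 contains Theorem 4.2 of Anonymous (2026), including its formal versions D.10, D.18, and D.19.

**Remark A.15.** Positive reach was used only to prove Eq. 2. Theorem A.14 therefore remains true if the reach condition is replaced by that bound, with any constant independent of $Q$ and $r$. Every compact $C^1$ submanifold satisfies the bound: it is covered by finitely many bounded Lipschitz graphs, and hence by $O(r^{-n})$ balls of radius $r\le1$. Such a submanifold can have reach zero. For example, a closed $C^1$ curve that agrees with $v=|s|^{3/2}$ near the origin violates Eq. 1 for every $\rho>0$.
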